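\documentclass{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\lo}{\underline{V}}
\newcommand{\up}{\overline{V}}
\let\epsilon\varepsilon

\begin{document}
\begin{frontmatter}

\title{Doubly Exponential Bounds on Online Imperfect-Recall Abstractions\\
of Mixing Zero-Sum Games with Payoff Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Imperfect-recall abstractions save memory by letting players forget the past.
The most promising case is a long game whose hidden state forgets its own
past. We determine the worst-case size of a bounded-loss abstraction in this
case. We consider finite two-player zero-sum games with private actions and
signals under two assumptions. The hidden state is \emph{mixing}: the past
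changes the probability of each next state by at most a bounded factor. Both
players receive unbiased \emph{feedback} about the payoff of each stage.
Abstractions are \emph{online}, so forgotten information cannot be consulted
again. We show that $\exp\exp(O(1/\sqrt{\epsilon}))$ abstract information
sets per stage suffice, at every horizon, to lose at most $\epsilon$ per stage
against an opponent with perfect recall. Our main result is a matching lower
bound. We construct a single finite game in this class, independent of
$\epsilon$ and of the horizon, in which such a guarantee at long horizons
requires $\exp\exp(\Omega(1/\sqrt{\epsilon}))$ memory states, even with a free
clock and randomized memory updates. The factor in the mixing assumption can be
arbitrarily close to one. The same arguments show that the values of $H$-stage
games in this class converge at rate $O(1/\log^2 H)$, and that our game attains
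this rate.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Many sequential interactions, such as patrolling or pursuit on a graph, have a
fixed finite set of physical states and last for many stages. If the state is
hidden, the number of information sets in the corresponding extensive-form game
(EFG) is exponential in the horizon. An imperfect-recall abstraction reduces
this number by discarding parts of a player's history. It has bounded loss if
it contains a strategy that is nearly optimal against an opponent who discards
nothing.

\v{C}erm\'ak, Lis\'y and Bo\v{s}ansk\'y~\cite{cermak} gave two
domain-independent algorithms that refine an imperfect-recall abstraction until
its loss is small. Their experiments show large savings, but they give no bound
on the size of the resulting abstraction. They expect imperfect recall to help
most when the distant past matters little, and they point out that it is hard
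to tell which information can be removed.

We study this question in games where the hidden state is partly redrawn in
every stage, so that its direct influence decays geometrically. For a single
decision maker, conditions of this kind are known to make a short window of
observations sufficient~\cite{kara,golowich}. With two privately informed
players there is another carrier of the past, namely the memory of the
opponent. We show that it makes forgetting doubly exponentially expensive.

\subsection{Our Contribution}

Our results concern finite two-player zero-sum games that are
\emph{$\delta$-mixing} and have \emph{payoff feedback}. The first condition
says that any two conditional distributions of the next state agree within a
factor $1/\delta$. The second says that each player sees an unbiased estimate
of the stage payoff. Loss is measured per stage. An abstraction is
\emph{online} if the next abstract information set is determined by the current
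one, the action and the new signal. Its \emph{width} is the largest number of
abstract information sets in a stage.

\paragraph{Sufficient width}
Suppose that the players forget everything once every $L$ stages. We show that
their long-run loss can be held to $O(\log^2(2/\delta)/\log^2L)$, whatever the
numbers of states, actions and signals (Theorem~\ref{thm:upper}). For a fixed
game, width $\exp\exp(O(1/\sqrt\epsilon))$ therefore suffices for loss
$\epsilon$ at every horizon. The abstraction can be built and certified by a
computation that does not depend on the horizon.

\paragraph{Necessary width}
For every $\delta<1$ we construct one finite $\delta$-mixing game with publicly
announced payoffs in which every strategy of player~2 with $m$ memory states
loses $\Omega(1/(\log\log m)^2)$ in the long run (Theorem~\ref{thm:lower}).
Thus no online abstraction improves on periodic forgetting in the worst case,
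except for the constant in the top exponent. At $\delta=1$, in contrast, no
memory is needed at all.

\paragraph{Rate of convergence}
In the same class, the $H$-stage values converge at rate $O(1/\log^2H)$ to a
limit that does not depend on the initial state. Our game attains this rate.

\medskip
The restriction to online abstractions matters. In~\cite{cermak} an abstraction
may be an arbitrary function of the full information set. Every pure strategy
then fits into an abstraction with one set per action, and the cost moves into
the function and into the history needed to evaluate it. Our lower bound
concerns what a player must remember during play. It does not bound the length
of a program describing the strategy.

\subsection{Outline of the Proofs}

The loss from periodic forgetting is at most the advantage of secretly choosing
the initial state. If this advantage is large, we obtain two distributions of
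the payoff sequence with bounded likelihood ratio. Player~1 cannot profit from
stopping under the first, and player~2 cannot profit from stopping under the
second. We show that such a pair of distributions can persist for only
$\exp(O(1/\sqrt\epsilon))$ steps.

The lower bound realizes an extremal pair inside a fixed game. A referee runs a
sequence of bets with growing stakes. The bets are slightly biased by a hidden
sign, which their outcomes never reveal with much confidence. The referee has
almost no memory, so the players carry its data in shares. When a player
returns wrong data, the hidden sign tends to turn against that player. Each
sequence of bets ends with memory tests, and a player with bounded memory must
fail them again and again.

\subsection{Related Work on Abstractions}

Lanctot et al.~\cite{lanctot} and Kroer and Sandholm~\cite{kroer} bound the
loss of imperfect-recall abstractions in which the merged information sets have
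similar histories and continuations. The algorithms of~\cite{cermak} drop this
requirement but traverse the whole game tree. Bose et al.~\cite{bose} study the
complexity of finding good strategies when the memory bound is given.

For partially observable Markov decision processes, Kara and
Y\"uksel~\cite{kara} and Golowich et al.~\cite{golowich} use filter stability
to bound the loss of finite-window policies. Sang and Maheshwari~\cite{sang}
study truncation of common and private histories in Markov games. Jordan and
Kamgarpour~\cite{jordan} use finite windows in potential games with decoupled
dynamics. Our lower bound shows that mixing of the state and payoff feedback
alone cannot give a loss that decays geometrically, or even polynomially, in
the window length.

Zero-sum games with signals need not have a limit value~\cite{ziliotto}; see
also~\cite{gimbert}. The closest positive result is due to Chatterjee et
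al.~\cite{chatterjee}. They prove that the uniform value exists and can be
approximated under a Doeblin condition on beliefs, which covers primitive
transitions. Their actions and signals are public, and they do not need payoff
feedback, so their assumptions and ours are incomparable.

Our construction borrows several ideas. Feige and Shamir~\cite{feige} let a
finite-state verifier store data with two provers. Checking an untrusted stack
by hashing goes back to Blum et al.~\cite{blum}. We use a
manipulation-detection code of Cramer et al.~\cite{cramer}. Gensbittel,
P\k{e}ski and Renault~\cite{gensbittel} penalize the first inconsistent report
to show that arbitrarily high orders of belief matter in zero-sum games. What
we add is the betting scheme, and a referee that works although its state is
almost completely redrawn in every stage and the payoffs are visible.

\section{Extensive-Form Games with a Hidden State}

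A game is a tuple $\Gamma=(\mathcal S,A_1,A_2,O_1,O_2,q,r)$ with finite sets of
states, actions and signals. In a stage with state $s$, the players
simultaneously choose $a=(a_1,a_2)$, and player~2 pays $r(s,a)\in[0,1]$ to
player~1. The next state and the signals $o=(o_1,o_2)$ are drawn from
$q(s',o\mid s,a)$. Player $i$ observes only $a_i$ and $o_i$. A strategy maps
these private histories to distributions over actions.

Let $R_H$ be the total payoff of the first $H$ stages. An initial distribution
$\pi$ and a horizon $H$ define a perfect-recall EFG with utility $R_H/H$. We
denote its value by $v_H(\pi)$. Mixed and behavioral strategies are equivalent
in this game~\cite{kuhn}. The \emph{exploitability} of a strategy is the
difference between $v_H(\pi)$ and the worst-case expected utility of the
strategy, taken in absolute value.

\begin{definition}
The game is \emph{$\delta$-mixing}, $0<\delta\le1$, if
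\[
q(s'\mid s,a,o)\ \ge\ \delta\, q(s'\mid \tilde s,\tilde a,\tilde o)
\]
for all $s'$ and all $(s,a,o)$, $(\tilde s,\tilde a,\tilde o)$ for which the
conditional probabilities are defined.
\end{definition}

\begin{definition}
The game has \emph{payoff feedback} if there are functions
$f_i:A_i\times O_i\to[0,1]$ such that $\Ex[f_i(a_i,o_i)\mid s,a]=r(s,a)$ for
both players and all $s,a$.
\end{definition}

Every game in which all $q(s'\mid s,a,o)$ are positive is mixing for some
$\delta$. A game with a random, publicly announced payoff has payoff feedback,
with $r$ equal to the conditional mean of that payoff.

\subsection{Information Abstraction}

\begin{definition}
An \emph{online abstraction} of width $m$ for player $i$ consists of a set $M$
of size $m$, an initial element of $M$, and update maps
$M\times A_i\times O_i\to M$, one for each stage. Histories of equal length
that lead to the same element are merged. A strategy in the abstraction chooses
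its mixed action from the stage number and the current element. An
\emph{$m$-state strategy} is defined in the same way, except that the initial
element and the updates may be randomized.
\end{definition}

Let $N_\Gamma(\epsilon)$ be the least $m$ such that, for every $H$ and $\pi$,
each player has an online abstraction of width at most $m$ containing a
strategy with exploitability at most $\epsilon$. If $\delta=1$, each state is
independent of the past. Each stage is then a matrix game, and
$N_\Gamma(0)=1$.

\section{Constructing Bounded-Loss Abstractions}

In this section we describe the periodic abstraction and an algorithm that
chooses its period. We then bound its loss and discuss its size.

\subsection{Abstraction}

The \emph{$L$-periodic abstraction} divides the stages into blocks of length
$L$ and keeps only the history of the current block. Define
\[
\lo_L=\max_{\sigma_1}\min_{s,\sigma_2}\Ex_{s,\sigma_1,\sigma_2}R_L,\qquad
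\up_L=\min_{\sigma_2}\max_{s,\sigma_1}\Ex_{s,\sigma_1,\sigma_2}R_L,\qquad
\Delta_L=\frac{\up_L-\lo_L}{L}.
\]
Thus $\lo_L$ is the value of the $L$-stage game in which player~2 privately
chooses the initial state. In the game defining $\up_L$, player~1 chooses it.
Let $\sigma_1^L$ attain the maximum in $\lo_L$, and let $\sigma_2^L$ attain the
minimum in $\up_L$. We put $\lo_0=\up_0=0$.

\begin{lemma}\label{lem:block}
For every game, $H$ and $\pi$,
\[
\lfloor H/L\rfloor\,\lo_L\ \le\ Hv_H(\pi)\ \le\ \lfloor H/L\rfloor\,\up_L+L .
\]
Playing $\sigma_i^L$ afresh in each block has exploitability at most
$\Delta_L+L/H$.
\end{lemma}
\begin{proof}
Condition on the entire history at the start of a block. The opponent's
continuation is a strategy in the $L$-stage game from the current state. Hence
$\sigma_1^L$ earns at least $\lo_L$ in each complete block, and $\sigma_2^L$
concedes at most $\up_L$. An incomplete block contributes between $0$ and $L$.
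The two repeated strategies thus guarantee the two displayed bounds.
\end{proof}

Algorithm~\ref{alg:period} refines the abstraction until this certificate is
small. Its answer is valid in every game. Mixing and feedback are needed only
to show that it stops.

\begin{algorithm}[h]
\DontPrintSemicolon
\KwIn{game $\Gamma$, precision $\epsilon$}
\For{$L=2,4,8,\dots$}{
compute $\lo_L,\sigma_1^L$ and $\up_L,\sigma_2^L$ by sequence-form linear
programs~\cite{stengel}\;
\lIf{$\Delta_L\le\epsilon$}{\Return{$L,\sigma_1^L,\sigma_2^L$}}
}
\caption{Construction of a periodic abstraction}\label{alg:period}
\end{algorithm}

\subsection{Theoretical Properties}

We first show that the right to choose the initial state gives a guarantee at
all stopping times of the opponent. A \emph{start} of player $i$ is a random
pair consisting of an initial state and a pure strategy of $i$. Its realization
is not disclosed to the opponent. A stopping time of a player may depend on
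that player's observations and private randomness.

\begin{lemma}\label{lem:start}
Let $\epsilon=\Delta_L/4>0$, $\lambda^+=\up_L/L-\epsilon$ and
$\lambda^-=\lo_L/L+\epsilon$. Player~1 has a start such that
$\Ex[R_\rho-\lambda^+\rho]\ge0$ for every strategy and stopping time
$\rho\le\epsilon L$ of player~2. Player~2 has a start such that
$\Ex[R_\rho-\lambda^-\rho]\le0$ for every strategy and stopping time
$\rho\le\epsilon L$ of player~1.
\end{lemma}
\begin{proof}
Let $T\in\{0,\dots,L\}$ maximize $\up_T-\lambda^+T$. The maximum is at least
$\epsilon L$ and at most $T$, so $T\ge\epsilon L$. By the minimax theorem,
player~1 has a start with $\Ex R_T\ge\up_T$ against every strategy. Let
player~2 follow a given strategy through stage $\rho$ and then switch to
$\sigma_2^{T-\rho}$. By the choice of $T$,
\[
\up_T\le\Ex[R_\rho+\up_{T-\rho}]\le\Ex[R_\rho+\up_T-\lambda^+\rho].
\]
The second claim follows by exchanging the players and replacing $r$ by $1-r$.
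\end{proof}

The next lemma is the source of the exponent $1/2$. Its proof follows the two
optimal stopping values (Snell envelopes) along a suitable path.

\begin{lemma}\label{lem:stop}
Let $P_0,P_1$ be finitely supported distributions of
$(x_1,\dots,x_n)\in[0,1]^n$ with $P_1\le KP_0$. Let
$0\le\lambda_0<\lambda_1\le1$ and $g=\lambda_1-\lambda_0$. Suppose that every
stopping time $\rho\in\{0,\dots,n\}$ of the sequence satisfies
\[
\Ex_0\sum_{j\le\rho}(x_j-\lambda_0)\le1,\qquad
\Ex_1\sum_{j\le\rho}(\lambda_1-x_j)\le1 .
\]
Then $n\le 12K^{7/\sqrt g}/g$.
\end{lemma}
\begin{proof}
For a prefix $h$, define
\begin{align*}
U(h)&=\max_{\rho\ge|h|}\Ex_0\Big[\sum_{|h|<j\le\rho}(x_j-\lambda_0)\Bigm|h\Big],\\
W(h)&=\max_{\rho\ge|h|}\Ex_1\Big[\sum_{|h|<j\le\rho}(\lambda_1-x_j)\Bigm|h\Big],
\end{align*}
with value $0$ if $h$ has probability zero under the respective distribution.
Both are nonnegative. Put $\Psi=1+U+W$ and $\mu=7/\sqrt g$. Then $\Psi\ge1$
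everywhere and $\Psi(\emptyset)\le3$.

Let $P_1(h)>0$, $\psi=\Psi(h)$ and $k=\lceil\psi\rceil$, and suppose that
$|h|+k\le n$. For an extension $h'$ of $h$ by $k$ terms, write
$\ell=P_1(h'\mid h)/P_0(h'\mid h)$. We claim that some $h'$ with $\ell>0$
satisfies
\begin{equation}\label{eq:step}
\Psi(h')\le(1-g/2)\,\psi\,\ell^{\mu}.
\end{equation}

Take expectations under $P_0(\cdot\mid h)$, so that $\Ex\ell=1$. Let
$X\in[0,k]$ be the sum of the $k$ new terms. Continuing for $k$ steps and then
stopping optimally gives
\[
\Ex[X+U(h')]\le U(h)+k\lambda_0,\qquad
\Ex[\ell\,(k-X+W(h'))]\le W(h)+k(1-\lambda_1).
\]
Both integrands are nonnegative. Adding these inequalities and
$\Ex\min(1,\ell)\le1$ yields
\begin{equation}\label{eq:sum}
\Ex\big[\min(1,\ell)\,(k+\Psi(h'))\big]\le k+\psi-gk .
\end{equation}
Let $d=\Ex(1-\ell)^+=\Ex(\ell-1)^+$, so that $\Ex\min(1,\ell)=1-d$. Since
$\mu\ge2$, for all $\ell\ge0$ we have
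\[
\ell^\mu\ge1+\mu(\ell-1)+\tfrac{\mu^2}{4}\big((\ell-1)^+\big)^2,\qquad
\min(1,\ell)\,\ell^\mu\ge\ell^\mu-(1-\ell)^+ .
\]
By Jensen's inequality, $\Ex[\min(1,\ell)\ell^\mu]\ge1+\mu^2d^2/4-d$. If
\eqref{eq:step} failed for every $h'$ with $\ell>0$, then \eqref{eq:sum} would
give
\[
k(1-d)+(1-g/2)\,\psi\,(1+\mu^2d^2/4-d)\le k+\psi-gk .
\]
Using $\psi\le k\le2\psi$ and $1/2\le1-g/2\le1$, we would obtain
\[
\frac g2\le 3d-\frac{\mu^2d^2}{8}\le\frac{18}{\mu^2}=\frac{18g}{49},
\]
which is false. This proves the claim.

Start from $h_0=\emptyset$ and apply \eqref{eq:step} as long as possible. The
likelihood ratios telescope, so
\[
\Psi(h_i)\le3(1-g/2)^i\big(P_1(h_i)/P_0(h_i)\big)^\mu\le3(1-g/2)^iK^\mu .
\]
Since $\Psi\ge1$, the process ends. At its last prefix,
$|h_i|+\lceil\Psi(h_i)\rceil>n$. Hence $n<\sum_i2\Psi(h_i)\le12K^\mu/g$.
\end{proof}

\begin{theorem}\label{thm:upper}
In every $\delta$-mixing game with payoff feedback, for all $L\ge2$,
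\[
\Delta_L\le\left(\frac{70\ln(2/\delta)}{\ln L}\right)^2 .
\]
Consequently, there is a number $v$ with $|v_H(\pi)-v|\le\Delta_H$ for all $H$
and $\pi$.
\end{theorem}
\begin{proof}
Assume $\Delta_L>0$, and take $\epsilon\le1/4$ and $\lambda^\pm$ from
Lemma~\ref{lem:start}. Set
\[
n=\big\lfloor12\,\delta^{-7/\sqrt\epsilon}/\epsilon\big\rfloor+1,\qquad
J=\lceil16n^4/\epsilon^2\rceil .
\]
We derive a contradiction from the assumption $nJ+1\le\epsilon L$.

\emph{Two experiments.}
In experiment~1, player~1 uses the start from Lemma~\ref{lem:start}, and
player~2 plays a fixed action in stage~1. Let $Q_1$ be the distribution of the
pure continuation strategy of player~1 after this stage. In experiment~0,
player~2 uses the start from the lemma, and player~1 plays a fixed action in
stage~1. Let $Q_2$ be the distribution of the continuation strategy of
player~2. From stage~2 on, player~2 in experiment~1 follows an independent
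sample from $Q_2$, and player~1 in experiment~0 follows an independent sample
from $Q_1$.

In both experiments the pair of continuation strategies has distribution
$Q_1\otimes Q_2$. Given this pair, the distribution of the second state is a
mixture of distributions $q(\cdot\mid s,a,o)$. Any two such mixtures agree
within a factor $1/\delta$. Therefore the distribution of play from stage~2 on
in experiment~1 is at most $1/\delta$ times that in experiment~0.

\emph{A sequence that both players almost observe.}
Divide stages $2,\dots,nJ+1$ into $n$ groups of $J$ consecutive stages. Let
$F^i_j$ be the average feedback of player $i$ in group $j$. The stagewise
differences $f_1-f_2$ are martingale differences bounded by $1$, so
$\Ex|F^1_j-F^2_j|\le J^{-1/2}$. Round $F^i_j$ down to a point $x^i_j$ of the
grid $\{0\}\cup(u+\epsilon\mathbb Z)$. For $u$ uniform in $[0,\epsilon)$, the
two rounded values differ with probability at most $1/(\epsilon\sqrt J)$. We
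can thus fix $u$ so that in experiment~1
\[
\Pr[x^1\ne x^2]\le\frac{n}{\epsilon\sqrt J}\le\frac1{4n}.
\]
Let $P_0$ and $P_1$ be the distributions of $x^1$ in the two experiments. Then
$P_1\le P_0/\delta$.

\emph{The stopping inequalities.}
Let $\rho$ be a stopping rule for sequences of length $n$. When it is applied
to $x^i$, the stage $1+\rho J$ is a stopping time of player $i$. Feedback is
unbiased and the first stage contributes at most $1$. Hence
Lemma~\ref{lem:start} and $F^i_j-\epsilon\le x^i_j\le F^i_j$ give
\[
\Ex_0\sum_{j\le\rho(x^1)}(x^1_j-\lambda^-)\le\frac1J,\qquad
\Ex_1\sum_{j\le\rho(x^2)}(\lambda^+-\epsilon-x^2_j)\le\frac1J .
\]
Replacing $x^2$ by $x^1$ changes the second expectation by at most
$2n/(4n)=1/2$. So Lemma~\ref{lem:stop} applies with $\lambda_0=\lambda^-$,
$\lambda_1=\lambda^+-\epsilon$, $g=\epsilon$ and $K=1/\delta$. This contradicts
the choice of $n$.

We conclude that $\epsilon L<nJ+1\le18n^5/\epsilon^2$, where
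$n\le13\,\delta^{-7/\sqrt\epsilon}/\epsilon$. Using
$\ln(1/\epsilon)\le1/\sqrt\epsilon$ and $\epsilon\le1/4$,
\[
\ln L\le16+8\ln\frac1\epsilon+\frac{35\ln(1/\delta)}{\sqrt\epsilon}
\le\frac{35\ln(2/\delta)}{\sqrt\epsilon}.
\]
This is the stated bound on $\Delta_L=4\epsilon$. By Lemma~\ref{lem:block},
all limit points of $v_H(\pi)$, for all $\pi$, lie in every interval
$[\lo_L/L,\up_L/L]$. They therefore equal a single number $v$. The interval for
$L=H$ also contains $v_H(\pi)$.
\end{proof}

\subsection{Memory and Time Efficiency}

Let $0<\epsilon\le1$ and $L=\lceil(2/\delta)^{100/\sqrt\epsilon}\rceil$, so
that $\Delta_L\le\epsilon/2$. For $H\ge2L/\epsilon$, the $L$-periodic
abstraction contains a strategy with exploitability at most $\epsilon$. For
smaller $H$ the players can keep their full histories. Hence every
$\delta$-mixing game with payoff feedback satisfies
\begin{equation}\label{eq:width}
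N_\Gamma(\epsilon)\le\big(\max_i|A_i||O_i|\big)^{2L/\epsilon}
\le\exp\exp\big(O(1/\sqrt\epsilon)\big).
\end{equation}
Algorithm~\ref{alg:period} stops with a period of at most
$2(2/\delta)^{70/\sqrt\epsilon}$ and does not need to know $\delta$. Its linear
programs have size exponential in the period. For a fixed game with rational
data, its running time is therefore also $\exp\exp(O(1/\sqrt\epsilon))$,
independently of the horizon.

\section{A Game That Requires Large Abstractions}

We now show that \eqref{eq:width} cannot be improved. We first describe a
betting program with unbounded storage, and then a finite mixing game that
executes it. Finally, we analyze the strategies in this game.

Fix $\delta\in(0,1)$. Choose a rational $\gamma\in(0,1/10]$ with
$\big(\frac{1-2\gamma}{1+2\gamma}\big)^2\ge\delta$, and put
\[
w_0=\lceil3360/\gamma^2\rceil,\qquad
\theta=\frac{\gamma}{105\,w_0},\qquad
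B=\frac{8}{\gamma\theta}.
\]
Payoffs will lie in $[-B,B]$. We rescale them to $[0,1]$ at the end.

\subsection{The Betting Program}

The program has a finite set $\mathcal Q$ of control states and finitely many
stacks over a finite alphabet $\Sigma$. It also uses a hidden sign
$\xi\in\{-1,1\}$ and a hidden bit $e$. Each control state specifies one
instruction. The ordinary instructions push a symbol, pop a symbol and branch
on it, pay a fixed amount to player~1, branch on a fair public coin, or branch
on a bit supplied by player~1. Three further instructions use the hidden data:
\begin{itemize}
\item \emph{arm} sets $e=1$;
\item \emph{thin} multiplies $e$ by a fresh hidden uniform element of
$\{0,1\}$;
\item \emph{toss} draws a public $\omega\in\{-1,1\}$ with mean $\theta e\xi$
and branches on it.
\end{itemize}
A \emph{toss of strength} $\beta=\theta2^{-b}$ is an arm instruction, followed
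by $b$ thin instructions and a toss. If the hidden data are left undisturbed,
its outcome has mean $\beta\xi$.

A \emph{run} of the program has three parts.
\begin{enumerate}
\item \textbf{Opening bet.} Make a toss of strength $\theta$ and pay
$B\omega$. The referee will do this within a single stage.
\item \textbf{Epochs} $j=0,1,\dots$. Initially $k=\infty$. At the start of
epoch $j$, if $k=\infty$, player~1 may set $k=j$. The epoch has \emph{stake}
$x=2^j$ and parameters $u=2^{\min(j,k)}$ and $w=w_0u$. Set $D=0$. While
$|D|<w$, play the following \emph{regular bet}:
\begin{quote}
pay $-1$ in each of $x$ steps; make a toss of strength $\theta/u^2$; if
$\omega=1$, pay $2$ in each of $x$ steps; add $\omega$ to $D$.
\end{quote}
After epoch $k+2^k-1$, go to part~3.
\item \textbf{Memory tests.} Let $x^*=2^{k+2^k}$. Repeat forever: push $x^*$
fair public bits onto a stack, and then pop them all. The control states
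visited while popping do not depend on the values of the bits.
\end{enumerate}

A completed regular bet pays $x\omega$ in total. Whatever player~1 chooses,
\begin{equation}\label{eq:budget}
\sum_{\text{epochs of a run}}\frac1u\le3 .
\end{equation}

All counters are stored in unary on stacks with bottom markers, and an empty
stack is never popped. During an epoch the counters $x$, $u$, $\log_2u$,
$w\pm D$ and, once $k$ is set, the number of remaining epochs are $O(x)$. They
can be copied, doubled and counted down in $O(x)$ steps. Hence there is a
constant $C_0\ge1$ with the following properties. At most $C_0x$ steps lead
from one toss to the next, both included, where $x$ is the stake of the later
toss. At most $C_0x^*$ steps lead from the last toss to the end of the first
test, and from the end of one test to the end of the next.

\subsection{Storing the Program in the Memory of the Players}

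Choose a prime $p\ge\max(|\Sigma|,12/\gamma)$ and regard $\Sigma$ as a subset
of $\F_p$. A \emph{receipt} is a pair $(c,y)\in\Sigma\times\F_p^3$. Its hash
under the key $\alpha\in\F_p$ is
$c+y^{(1)}\alpha+y^{(2)}\alpha^2+y^{(3)}\alpha^3$.

The \emph{register} $z$ consists of $\xi$, $e$, a \emph{verdict}
$\varphi\in\{-1,0,1\}$, and one \emph{digest} in $\F_p^3$ for each stack. The
verdict $1$ blames player~2, and the verdict $-1$ blames player~1. Choose a
prime $p'\ge p$ large enough to identify the registers with elements of
$\F_{p'}$. A \emph{codeword} for $z$ is a triple $(z,\zeta,\zeta^3+z\zeta)$
with $\zeta\in\F_{p'}$~\cite{cramer}.

\begin{lemma}\label{lem:code}
Fix $z$ and a nonzero $(b_1,b_2,b_3)\in\F_{p'}^3$. For uniform $\zeta$, the sum
of this vector and $(z,\zeta,\zeta^3+z\zeta)$ is a codeword with probability at
most $\gamma/4$.
\end{lemma}
\begin{proof}
The sum is a codeword only if
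\[
3b_2\zeta^2+(3b_2^2+b_1)\zeta+b_2^3+(z+b_1)b_2-b_3=0 .
\]
The left side has degree two if $b_2\ne0$ and degree one if $b_2=0\ne b_1$.
Otherwise it is a nonzero constant. So the probability is at most
$2/p'\le\gamma/4$.
\end{proof}

A \emph{token} is an element of
$\mathcal T=(\mathcal Q\cup\{\bot\})\times\F_{p'}^3$, that is, a control
component and a share. The states of the game $\Gamma_\delta$ are the tables
$s:\mathcal T\to\{-1,1\}$. An action of player $i$ consists of a token $\tau_i$
and a receipt. Player~1 also supplies a bit. The following steps define the
payoff, the signals and the next state.

\begin{enumerate}
\item \textbf{Recover.} If both tokens name the same element of $\mathcal Q$
and their shares add up to a codeword, use the register of this codeword.
Otherwise there is an \emph{alarm}: use the register with
$\xi=\varphi=s(\tau_2)$, $e=1$ and zero digests.

\item \textbf{Execute.} If the tokens do not name the same element of
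$\mathcal Q$, call a restart. Otherwise execute the instruction that they name.
Stack instructions are carried out as follows.
\begin{itemize}
\item To push $c$, split the digest of the stack into uniformly random additive
shares $y_1,y_2$, and give player $i$ the receipt $(c,y_i)$. Draw a fresh
uniform key $\alpha$. The new digest is $(\alpha,h_1,h_2)$, where $h_i$ is the
hash of the receipt of player $i$.
\item To pop, check the two submitted receipts against the digest
$(\alpha,h_1,h_2)$. If $\varphi=0$ and exactly one receipt has the wrong hash,
set $\varphi$ to blame its sender. Then, if the submitted symbols differ, call
a restart. Otherwise use this symbol, and replace the digest by the sum of the
two submitted shares.
\end{itemize}

\item \textbf{Restart}, if called. Set $\xi=\varphi$, or $\xi=1$ if
$\varphi=0$. Reset $\varphi$ and the digests to zero. Set $e=1$, make and pay
the opening bet of a new run, and move the control to the beginning of part~2
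with empty stacks.

\item \textbf{Store.} Encode the register with a fresh uniform $\zeta$, and
split the codeword into uniformly random additive shares. Give each player the
token consisting of the new control state and that player's share. Draw the
next table $s'$ with independent entries. The entry at the token just given to
player~2 has mean $-2\gamma$, and all other entries have mean $2\gamma$.
\end{enumerate}

Tokens and receipts are delivered privately. The payoff, restarts, and the
outcomes of public coins and tosses are announced to both players. Alarms and
verdicts are not announced. Stages without a payment have payoff zero.

The game is finite, and its payoffs are announced. Given the signals, the
distribution of $s'$ has full support and depends only on the new token of
player~2. Two such product distributions differ in at most two entries. By the
choice of $\gamma$, the game is $\delta$-mixing.

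An \emph{honest} player submits a token with control component $\bot$ in
stage~1, which forces a restart. Afterwards the player always returns the token
last received. The player also keeps the receipts in stacks, returns the top
receipt at each pop, and discards all receipts at a restart. For an honest
player~1 we fix in advance the value $k$ chosen in every run. If at least one
player is honest, the control and the stack symbols follow the program between
restarts.

Let $\pi_+$ and $\pi_-$ be the initial distributions under which the entries of
the table are independent with means $2\gamma$ and $-2\gamma$, respectively.

\subsection{Theoretical Properties}

The central property of the referee is that every bet favors an honest player,
conditionally on anything that the opponent can see. In particular, the
opponent can never recognize a successful forgery. The \emph{view} of a player
consists of all of that player's actions and signals so far, including the
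action in the current stage.

\begin{lemma}\label{lem:blame}
Suppose that player~1 is honest and the initial distribution is $\pi_+$, and
put $\xi^*=1$. Alternatively, suppose that player~2 is honest and the initial
distribution is $\pi_-$, and put $\xi^*=-1$. Let the opponent of the honest
player use any strategy. Whenever a toss of strength $\beta$ is completed,
\[
\Ex[\xi^*\omega\mid\text{view of the opponent before the toss}]
\ge\gamma\beta/2 .
\]
\end{lemma}
\begin{proof}
All probabilities are conditional on the current view of the opponent. Call a
stage \emph{tampered} if it is stage~1 or if the opponent submits a token other
than the one last received. In every other stage the stored register is
recovered. A \emph{checkpoint} is either the moment after the Recover step of a
tampered stage, or the moment in a restart just after $\xi$ is set. The sign
$\xi$ is constant between checkpoints.

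\emph{Step 1: little is learned between checkpoints.}
The control component, the popped symbol and the bit submitted by the honest
player are determined by the opponent's view. So the view determines the
instruction executed and the checkpoints. Each share that the opponent receives
is uniform, and independent of the past and of the values $\alpha$ and $\zeta$
drawn with it. Thus, given the entire past, every observation other than a toss
has a distribution determined by the view.

Fix a view that extends beyond a checkpoint but not beyond the next one. Its
likelihood, given the entire history at the checkpoint, depends on that history
only through $(\xi,e)$. The first toss after the checkpoint contributes a
factor in $[1-\theta,1+\theta]$. Each later toss was armed after the checkpoint
and contributes $1+\beta\xi\omega$, where $\beta$ is its strength. Consecutive
outcomes within an epoch sum to at most $2w$ in absolute value. Since
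$\ln\frac{1+\beta}{1-\beta}\le3\beta$, equation \eqref{eq:budget} bounds the
logarithm of the ratio of any two such likelihoods by
\[
3\theta+\sum_{\text{epochs}}2w_0u\cdot\frac{3\theta}{u^2}
\le21w_0\theta=\frac\gamma5 .
\]
By Bayes' rule, an event determined at a checkpoint loses at most $\gamma/4$ of
its probability before the next checkpoint.

\emph{Step 2: tampered stages.}
We claim that at the checkpoint following the Recover step of a tampered stage,
\begin{equation}\label{eq:tamper}
\Pr[\xi=\varphi=\xi^*,\ e=1]\ge\frac12+\frac{3\gamma}4 .
\end{equation}
An alarm is certain in stage~1, and also when the control component was
changed. Otherwise the opponent has added a nonzero vector to the share,
independently of the last $\zeta$. By Lemma~\ref{lem:code}, an alarm then has
probability at least $1-\gamma/4$.

Next, $s(\tau_2)$ has mean $2\gamma\xi^*$. In stage~1 this holds by the choice
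of the initial distribution. In later stages, $\tau_2$ is the genuine token if
player~2 is honest, and it is a different token if player~2 is the one who
tampers. Hence $s(\tau_2)=\xi^*$ with probability $1/2+\gamma$, and
\eqref{eq:tamper} follows.

\emph{Step 3: restarts.}
We claim that $\varphi=\xi^*$ with probability at least $1/2+\gamma/2$ when a
restart is called. Suppose first that the latest checkpoint follows a Recover
step. A nonzero verdict does not change between checkpoints, so the claim
follows from \eqref{eq:tamper} and Step~1.

Otherwise no stage has been tampered since the previous restart, and the
opponent has just submitted a wrong symbol. Consider the opponent's first wrong
receipt in this run. Until then $\varphi=0$ and all digests were restored
correctly. The honest receipt passed the check. The wrong receipt passed only
if the key $\alpha$ was a root of a nonzero polynomial of degree at most three,
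and this polynomial is determined by the view. The key was drawn during this
run, independently of $(\xi,e)$. By Step~1, the likelihood of the later
observations does not depend on it, so it is uniform given the view. Therefore
$\varphi=\xi^*$ with probability at least $1-3/p\ge1/2+\gamma/2$.

\emph{Step 4: tosses.}
By Steps~2 and~3, $\Pr[\xi=\xi^*]\ge1/2+\gamma/2$ at every checkpoint. By
Step~1, $\Ex[\xi^*\xi]\ge\gamma/2$ at all times. Consider a toss of strength
$\beta$. If it was armed after the latest checkpoint, its thinning bits are
fresh and unobserved, so
$\Ex[\xi^*\omega]=\beta\,\Ex[\xi^*\xi]\ge\gamma\beta/2$. This case includes the
opening bets.

Otherwise the latest checkpoint follows a Recover step, and no toss has
occurred since. By \eqref{eq:tamper}, the values at this checkpoint satisfy
$\Ex[\xi^*\xi e]\ge3\gamma/2$. If $b'$ thin instructions remained, then
$\theta2^{-b'}\ge\beta$, and so $\Ex[\xi^*\omega]\ge3\gamma\beta/2$.
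\end{proof}

Player~2 can still collect the deposit of a bet and restart instead of paying
the winnings. The next lemma shows that the bias of the earlier bets covers
this loss. A memory test is \emph{passed} if all its bits are popped without a
restart.

\begin{lemma}\label{lem:gain}
Let player~1 be honest with parameter $k$, and let the initial distribution be
$\pi_+$. Suppose that each memory test is passed within the horizon $H$ with
probability at most $1/2$, given the history at its start. Then
\[
\Ex R_H\ge gH,\qquad\text{where } g=\frac{\gamma\theta}{8\,C_0\,4^k}.
\]
\end{lemma}
\begin{proof}
The restarts divide the $H$ stages into runs, each beginning with its restart
stage. Consider one run. Let $\omega_0$ be its opening toss, and let $\sum$
range over its regular tosses. Let $\hat x$ be the stake of the next toss that
the program would make, or $x^*$ if no toss remains. Let $\nu$ be the number of
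tests passed in the run.

When the run ends, the unpaid winnings or the deposit of an unfinished bet
amount to at most $2\hat x$. So the payoff of the run is at least
$B\omega_0+\sum x\omega-2\hat x$. Its length is at most
$C_0(\sum x+\hat x+\nu x^*)$. Since $gC_0\le1$,
\[
R_H-gH\ge\sum_{\text{runs}}
\Big(B\omega_0+\sum x(\omega-gC_0)-3\hat x-\nu x^*\Big).
\]
In expectation, at most half of the started tests are passed. A run contains at
most one test that is started but not passed, and such a run has $\hat x=x^*$.
Hence $\Ex\sum_{\text{runs}}\nu x^*\le\Ex\sum_{\text{runs}}\hat x$.

After each toss define $\Phi=4x(1+D^2/w^2)$, with $D$ updated by that toss.
After the opening bet, $\Phi=4$. When $|D|=w$, the value $8x$ equals the value
at the start of the next epoch, or $4x^*$ after the last epoch. In all cases
$\Phi\ge4\hat x$. Taking the final value of $\Phi$ in each run,
\[
\Ex[R_H-gH]\ge\Ex\sum_{\text{runs}}
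\Big(B\omega_0+\sum x(\omega-gC_0)-\Phi\Big).
\]
The right side is a sum of one increment per toss. We show that each increment
has nonnegative mean, given the view of player~2 before the toss.

An opening bet contributes $B\omega_0-4$. By Lemma~\ref{lem:blame}, its mean is
at least $B\gamma\theta/2-4=0$. A regular toss contributes
\[
x\Big(\omega-gC_0-\frac{4(1+2D\omega)}{w^2}\Big),
\]
where $D$ is the value before the toss. We have $|D|<w$, $w\ge16$ and
$\Ex\omega\ge\gamma\theta/(2u^2)$. So the mean of the bracket is at least
\[
\frac{\gamma\theta}{4u^2}-\frac{4}{w_0^2u^2}-gC_0
\ \ge\ \frac{\gamma\theta}{8u^2}-gC_0\ \ge\ 0 .
\]
Here we used $\gamma\theta w_0^2=\gamma^2w_0/105\ge32$ and $u\le2^k$.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $\delta\in(0,1)$ there are a finite $\delta$-mixing game
$\Gamma_\delta$ with publicly announced payoffs, an initial distribution $\pi$
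and a constant $c>0$ with the following properties. Let $v$ be the limit value
of $\Gamma_\delta$.
\begin{enumerate}
\item[(a)] For every $m\ge2$, player~1 has a strategy such that, against every
$m$-state strategy of player~2 and for every $H$,
\[
\frac{\Ex R_H}{H}\ge v+\frac{c}{(\log_2\log_2 2m)^2}.
\]
\item[(b)] For every $H\ge2$, we have $v_H(\pi)\ge v+c/(\log_2H)^2$.
\item[(c)] As $\epsilon\to0$, we have
$\ln\ln N_{\Gamma_\delta}(\epsilon)=\Theta(1/\sqrt\epsilon)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take the game above and $\pi=\pi_+$. We work with payoffs in $[-B,B]$.
Rescaling them to $[0,1]$ divides all differences by $2B$.

Suppose that player~2 is honest and the initial distribution is $\pi_-$. Each
regular toss is preceded by its full deposit, so the payoff of a run is at most
$B\omega_0+\sum x\omega$. By Lemma~\ref{lem:blame}, each term has nonpositive
conditional mean. Hence $v_H(\pi_-)\le0$ for all $H$, and $v\le0$ by
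Theorem~\ref{thm:upper}.

(a) Let player~1 be honest, with the least $k\ge0$ such that
$2^k\ge\log_2\log_2 2m$. Then $2^k\le2\log_2\log_2 2m$ and $x^*\ge\log_2 2m$.
Fix the history at the start of a test. The stage in which its popping would
begin is then fixed. From that stage until the test ends or a restart occurs,
player~2 receives only a fixed sequence of control states, zero payoffs and
independent uniform shares.

Let $P_j(y)$ be the probability that player~2, started at that stage in memory
state $j$ and given such signals, submits the symbol sequence
$y\in\{0,1\}^{x^*}$. The pushed bits are uniform, and $\sum_yP_j(y)\le1$ for
each $j$. So the test is passed with probability at most
\[
2^{-x^*}\sum_y\max_jP_j(y)\le m\,2^{-x^*}\le\frac12 .
\]
Lemma~\ref{lem:gain} and $v\le0$ give (a) with $c=\gamma\theta/(32C_0)$.

(b) Take the least $k\ge0$ with $2^k\ge\log_2H$. Then $2^k\le2\log_2H$ and
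$x^*\ge H$. No test is passed within the horizon, whatever player~2 does. So
Lemma~\ref{lem:gain} applies to every strategy of player~2.

(c) The upper bound is \eqref{eq:width}. For the lower bound, let
$m=\max(2,N_{\Gamma_\delta}(\epsilon))$, and choose $H$ so large that
$v_H(\pi)\le v+\epsilon$ in the rescaled game. Player~2 has an $m$-state
strategy that concedes at most $v+2\epsilon$. By (a),
$\log_2\log_2 2m\ge\sqrt{c/(2\epsilon)}$.
\end{proof}

\section{Conclusion}

In mixing zero-sum games with payoff feedback, online imperfect-recall
abstractions remove the dependence on the horizon. In the worst case their
width is $\exp\exp(\Theta(1/\sqrt\epsilon))$ for a loss of $\epsilon$ per
stage, so a player must remember $\exp(\Theta(1/\sqrt\epsilon))$ bits. The
worst case is attained by one finite game whose consecutive states are nearly
independent. A rapidly forgetting environment therefore does not by itself
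justify a short memory. For example, a strategy that uses only the last $L$
stages has $\exp(O(L))$ memory states. In our game it loses
$\Omega(1/\log^2L)$ in the long run when used by player~2.

\subsection{Future Work}

Our game is very large, and it relies on noiseless private delivery of tokens
and receipts. We do not know whether the lower bound persists when every pair
of signals has positive probability in every stage. It would also be useful to
find conditions on the signals under which $\Delta_L$ decays polynomially.
Algorithm~\ref{alg:period} would benefit from such conditions without any
change, since it stops as soon as its certificate is small.

\begin{thebibliography}{99}

\bibitem{cermak}
J.~\v{C}erm\'ak, V.~Lis\'y, B.~Bo\v{s}ansk\'y, Automated construction of
bounded-loss imperfect-recall abstractions in extensive-form games, Artificial
Intelligence 282 (2020) 103248. arXiv:1803.05392.

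\bibitem{kara}
A.~D. Kara, S.~Y\"uksel, Near optimality of finite memory feedback policies in
partially observed Markov decision processes, Journal of Machine Learning
Research 23 (2022).

\bibitem{golowich}
N.~Golowich, A.~Moitra, D.~Rohatgi, Planning and learning in partially
observable systems via filter stability, in: STOC, 2023.

\bibitem{lanctot}
M.~Lanctot, R.~Gibson, N.~Burch, M.~Zinkevich, M.~Bowling, No-regret learning
in extensive-form games with imperfect recall, in: ICML, 2012.

\bibitem{kroer}
C.~Kroer, T.~Sandholm, Imperfect-recall abstractions with bounds in games, in:
ACM EC, 2016.

\bibitem{bose}
S.~Bose, R.~Ibsen-Jensen, P.~Totzke, Bounded-memory strategies in
partial-information games, arXiv:2405.09406 (2024).

\bibitem{sang}
L.~Sang, C.~Maheshwari, Nash approximation gap in truncated infinite-horizon
partially observable Markov games, arXiv:2604.05131 (2026).

\bibitem{jordan}
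P.~Jordan, M.~Kamgarpour, Independent learning of Nash equilibria in partially
observable Markov potential games with decoupled dynamics, arXiv:2605.06377
(2026).

\bibitem{ziliotto}
B.~Ziliotto, Zero-sum repeated games: counterexamples to the existence of the
asymptotic value and the conjecture $\operatorname{maxmin}=\lim v_n$, Annals of
Probability 44 (2016).

\bibitem{gimbert}
H.~Gimbert, J.~Renault, S.~Sorin, X.~Venel, W.~Zielonka, On values of repeated
games with signals, Annals of Applied Probability 26 (2016) 402--424.

\bibitem{chatterjee}
K.~Chatterjee, D.~Lurie, R.~Saona, B.~Ziliotto, Approximating the uniform value
in hidden stochastic games with Doeblin condition, arXiv:2602.06480 (2026).

\bibitem{feige}
U.~Feige, A.~Shamir, Multi-oracle interactive protocols with constant space
verifiers, Journal of Computer and System Sciences 44 (1992).

\bibitem{blum}
M.~Blum, W.~Evans, P.~Gemmell, S.~Kannan, M.~Naor, Checking the correctness of
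memories, Algorithmica 12 (1994).

\bibitem{cramer}
R.~Cramer, Y.~Dodis, S.~Fehr, C.~Padr\'o, D.~Wichs, Detection of algebraic
manipulation with applications to robust secret sharing and fuzzy extractors,
in: EUROCRYPT, 2008.

\bibitem{gensbittel}
F.~Gensbittel, M.~P\k{e}ski, J.~Renault, Value-based distance between the
information structures, arXiv:1908.01008 (2019).

\bibitem{kuhn}
H.~W. Kuhn, Extensive games and the problem of information, in: Contributions
to the Theory of Games II, 1953.

\bibitem{stengel}
B.~von Stengel, Efficient computation of behavior strategies, Games and
Economic Behavior 14 (1996) 220--246.

\end{thebibliography}
\end{document}
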